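# Information retained by occurrence/exposure tables of Markov jump processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occurrence/exposure table of a Markov jump process is sufficient when the intensities are constant on the bins. We determine how much Fisher information it retains when they are not, requiring of the bin width $\Delta$ and sample size $n$ only that $\Delta\to0$ and $n\Delta\to\infty$. Methods based on occurrence/exposure rates lose Sheppard's correction. The table loses less: the fraction of the correction that it recovers for a transition is the probability that this transition belongs to a random spanning tree of the transition graph. The gain disappears if censorings are not counted. We also find the minimax rate for estimating a reserve from the table, for all $n$ and $\Delta$. It depends on whether the payments form a gradient on the graph.

## 1 Introduction

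Event histories are routinely reduced to a table which lists, for each time bin, the number of transitions of each type and the time spent in each state. The classical justification is that this table is sufficient for piecewise constant intensities. Bladt and Lemvig [1] drop that assumption and prove asymptotic normality of the occurrence/exposure (OE) rates on shrinking bins. In their setting the table is no longer sufficient. We ask how much it loses, and whether the rates use all that it keeps.

They do not. An exposure depends on when the jumps took place within the bin, so it carries information about the slopes of the intensities. However, it registers only the net flow through a state, and a circulation around a cycle of states leaves it unchanged. Theorem 2.2 shows that the resulting loss is the energy of the cyclic part of a flow in an electrical network. For a single transition this gives a spanning tree probability (Corollary 2.6). Theorem 3.1 shows that the advantage over the rates vanishes when the table omits the numbers of censorings. Theorem 4.1 shows that the cycles also determine the minimax rate for reserves.

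The loss of order $\Delta^2/12$ from grouping independent observations is classical, see Lindley [10]. Hoem [7] develops the theory of fitting smooth intensities to OE rates. McKeague and Zhang [12, 13] study particular estimators on shrinking bins and find a bias of Sheppard type. Tables with missing exposures are treated in [2, 6], and bounds on insurance values compatible with a life table in [5]. Demographers have long related exposures to mean times of transition within an interval, see [15]. Electrical networks appear in Cramér–Rao bounds for Markov processes in a different problem in [16]. To our knowledge, neither the information in the table under smooth intensities nor lower bounds over all estimators based on it have been determined.

The main difficulty is to exclude nonlinear uses of a statistic whose dimension grows with $n$. We follow the strategy of Johnson and Barron [9] and Johnson [8], the latter building on [4]: a function of a sum that is nearly additive must be nearly linear. Their results concern scalar summands with smooth densities and assume a Poincaré inequality or a spectral gap. We prove the corresponding gap, with its dependence on $\Delta$, for the table, which is partly discrete. To do so we compare tuples of paths with equal tables, a device also used for discrete-time transition counts in [3].

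Section 2 treats the complete table, Section 3 unrecorded censorings and Section 4 reserves. Section 5 gives an example and Section 6 a discussion. Theorems are proved in the main text, while the lemmata and the corollary are proved in Appendix A.

Throughout, $Z^1,\dots,Z^n$ are independent copies of a process $Z$, and $\|\cdot\|_2$ is the $L^2$ norm of random variables. Constants $C$ may change between lines and never depend on $n$ or $\Delta$. In the statements of Section 2 they depend only on the states, the transitions and the constant $K$ below.

## 2 The Markov model

### 2.1 Model specification

Let $Z$ be a Markov jump process on $[0,1]$ with finite state space $\mathcal Z$, initial distribution $\pi$ and set of possible transitions $\mathcal E$. Write $\mathcal Z^\circ$ for the non-absorbing states. A transition $e=(j,k)$ has intensity $\mu_e$, counting process $N_e$ and martingale $M_e(t)=N_e(t)-\int_0^t1_{(Z_s=j)}\mu_e(s)\,ds$. We use two assumptions.

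* **(A)** $\pi_j\ge1/K$ for $j\in\mathcal Z^\circ$, and $1/K\le\mu_e\le K$ for $e\in\mathcal E$.
* **(B)** The $\mu_e$ are Lipschitz with constant $K$.

Assumption (A) is in force throughout. With $p_j(t)=\mathbb P(Z_t=j)$, the *flux* $c_e=p_j\mu_e$ is then bounded above and away from zero. Right-censoring is represented by an absorbing state $\dagger$, with the censoring hazard as $\mu_{j\dagger}$. In that case $p_j$ is the censored occupation probability of [1].

Since the intensities are bounded, splitting $N_e$ into martingale and compensator gives, for predictable $H$,
$$\mathbb E\Big(\sum_e\int H_e\,dN_e\Big)^2\le C\,\mathbb E\sum_e\int H_e^2\,dN_e. \tag{1}$$

The *transition graph* is obtained by merging all absorbing states into one vertex and drawing one undirected edge for each $e\in\mathcal E$. It may have parallel edges, and we assume it is connected. For $v\in\mathbb R^{\mathcal Z^\circ}$, extended by zero to the absorbing states, put $(\nabla v)_{jk}=v_k-v_j$. The range $\Gamma\subset\mathbb R^{\mathcal E}$ of $\nabla$ is the space of *gradients*. The forward equation on $\mathcal Z^\circ$ reads $\dot p=\nabla^\top c$.

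For $h\in L^2([0,1];\mathbb R^{\mathcal E})$ let
$$s_h=\sum_e\int_0^1h_e\,dM_e,\qquad \langle g,h\rangle=\mathbb E[s_gs_h]=\sum_e\int_0^1c_eg_eh_e\,dt.$$
For bounded $h$, $s_h$ is the score at $\lambda=0$ of the model $\mu_e\exp(\lambda h_e)$, and $\|h\|^2$ is the information in one complete history. Norms, distances and projections of such functions refer to this inner product unless stated otherwise.

### 2.2 Poisson regression and the table

Let $\Delta=1/M$, $t_m=m\Delta$ and $I_m=[t_{m-1},t_m)$, with midpoint $\bar t_m$. The table of one individual is the vector $T(Z)$ with entries
$$1_{(Z_0=j)}\ \ (j\in\mathcal Z),\qquad N_e(I_m)\ \ (e\in\mathcal E),\qquad \int_{I_m}1_{(Z_t=j)}\,dt\ \ (j\in\mathcal Z^\circ),$$
where $m=1,\dots,M$. The observed table $\mathbf T_n=\sum_iT(Z^i)$ consists of the initial counts, the occurrences $O_e(m)$ and the exposures $E_j(m)$.

The score of a statistic is the conditional expectation of the full score $S_h=\sum_is_h(Z^i)$. The information in the table and the loss per individual are therefore
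$$\mathcal I_n(h)=\operatorname{Var}\mathbb E[S_h\mid\mathbf T_n],\qquad L_n(h)=\|h\|^2-\frac{\mathcal I_n(h)}n=\frac1n\,\mathbb E\operatorname{Var}(S_h\mid\mathbf T_n).$$

Our benchmark is the loss incurred by using the rates $O_e(m)/E_j(m)$. For fixed $\Delta$ they converge to $\bar\mu_{e,m}=\int_{I_m}c_e/\int_{I_m}p_j$. Let $\mathcal S$ be the space of $\mathbb R^{\mathcal E}$-valued functions that are constant on each bin. By the delta method, a smooth function of the rates has an influence function of the form
$$\ell_a=\sum_m\sum_{e=(j,k)}a_e(\bar t_m)\Big(N_e(I_m)-\bar\mu_{e,m}\int_{I_m}1_{(Z_t=j)}\,dt\Big),\qquad a\in\mathcal S.$$
The best such procedure thus loses $L^{\rm OE}(h)=\min_a\|s_h-\ell_a\|_2^2$.

**Lemma 2.1 (Loss of the OE rates).** *Under (B), $\|\ell_a-s_a\|_2\le C\Delta^2\|a\|$ and $|L^{\rm OE}(h)^{1/2}-\operatorname{dist}(h,\mathcal S)|\le C\Delta^2\|h\|$. If $h\in C^1$ and $\Delta\to0$, then both $\Delta^{-2}\operatorname{dist}(h,\mathcal S)^2$ and $\Delta^{-2}L^{\rm OE}(h)$ converge to*
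$$\frac1{12}\int_0^1\sum_ec_e\dot h_e^2\,dt. \tag{2}$$

We call (2) Sheppard's correction.

### 2.3 Main results

Let $\mathcal A\supset\mathcal S$ be the space of functions that are affine on each bin **with slope in $\Gamma$**. They need not be continuous. Put $\rho(h)=\operatorname{dist}(h,\mathcal S)+\Delta\|h\|$.

**Theorem 2.2 (Loss of the table).** *Under (B), for all $n$, $\Delta$ and $h$,*
$$\big|L_n(h)-\operatorname{dist}(h,\mathcal A)^2\big|\le C\Big(\Delta+\frac1{n\Delta}\Big)\rho(h)^2. \tag{3}$$
*In particular, if $h\in C^1$, $\Delta\to0$ and $n\Delta\to\infty$, then*
$$\frac{L_n(h)}{\Delta^2}\longrightarrow\frac1{12}\int_0^1\min_v\sum_ec_e(t)\big(\dot h_e(t)-(\nabla v)_e\big)^2\,dt. \tag{4}$$

The gradients enter through integration by parts:
$$\sum_e(\nabla v)_e\int_{I_m}(t-\bar t_m)\,dN_e=\frac\Delta2\big(v_{Z_{t_{m-1}}}+v_{Z_{t_m}}\big)-\int_{I_m}v_{Z_t}\,dt\quad\text{a.s.} \tag{5}$$
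The initial counts and the occurrences determine the head counts at the grid points. The extra information thus lies in the difference between each exposure and its trapezoidal approximation.

The proof needs two lemmata and a finite-sample bound. Let $\mathcal T$ be the space of affine functions of $T(Z)$, and let $\Pi$ be the $L^2$ projection onto it. Define
$$V_j^g(t)=\int_t^1\sum_k\mu_{jk}(s)g_{jk}(s)\,ds,\qquad Jg=\nabla V^g.$$
Part 2 below is a form of the Thiele–Hattendorff representation, see [14].

**Lemma 2.3 (Affine functions of the table).**

1. *$\mathcal T$ consists of the variables $x_{Z_0}+\sum_e\int\varphi_e\,dN_e$ with $x\in\mathbb R^{\mathcal Z}$ and $\varphi\in\mathcal A$.*
2. *For each $\varphi\in L^2$ there is a unique $g$ with $g-Jg=\varphi$, and $\sum_e\int\varphi_e\,dN_e=V^g_{Z_0}(0)+s_g$.*
3. *Under (B), $\big|\,\|s_h-\Pi s_h\|_2-\operatorname{dist}(h,\mathcal A)\big|\le C\Delta\rho(h)$.*

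**Lemma 2.4 (Stability of Cauchy's equation).** *Let $U,U'$ be independent and uniform on $[0,1]^{\mathcal E}$. For all $\psi_e\in L^2[0,1]$,*
$$\min_{a\in\mathbb R^{\mathcal E},\,b\in\Gamma}\sum_e\int_0^1(\psi_e(x)-a_e-b_ex)^2dx\le C\,\mathbb E\operatorname{Var}\Big(\sum_e\big(\psi_e(U_e)+\psi_e(U_e')\big)\,\Big|\,\nabla^\top(U+U')\Big).$$

The next result says that nonlinear functions of the table add at most the information of a bounded number of individuals per bin.

**Theorem 2.5 (Linearisation).** *For all $n$ and $\Delta$ and every centred, square-integrable $s=s(Z)$,*
$$0\le\operatorname{Var}\mathbb E\Big[\sum_is(Z^i)\,\Big|\,\mathbf T_n\Big]-n\|\Pi s\|_2^2\le\frac C\Delta\|s-\Pi s\|_2^2.$$

*Proof.* The sum $\sum_i\Pi s(Z^i)$ is a function of $\mathbf T_n$ and is orthogonal to $\sum_i(s-\Pi s)(Z^i)$. We may therefore assume $\Pi s=0$. We may also assume $n\Delta\ge d_0:=\max(2|\mathcal E|,3)$, since otherwise the trivial bound $n\|s\|_2^2$ suffices.

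Let $F=F(\mathbf T_n)$ be bounded and Borel, with mean zero and variance one. Put $G_d(x)=\mathbb EF(x+\sum_{i>d}T(Z^i))$. Define the Hoeffding components $f_r$ by Möbius inversion, so that for all paths $\omega_1,\dots,\omega_d$,
$$G_d\Big(\sum_{l\le d}T(\omega_l)\Big)=\sum_{\emptyset\ne A\subset\{1,\dots,d\}}f_{|A|}\big((\omega_l)_{l\in A}\big). \tag{6}$$
Orthogonality gives $\sum_r\binom nr\|f_r\|_2^2=1$, so $\|f_r\|_2^2\le Cn^{-r}$ for $r\le d_0$. Write $f=f_1$. We shall find $\ell\in\mathcal T$ with
$$\|f-\ell\|_2^2\le\frac C{n^2\Delta}. \tag{7}$$
Then $\mathbb E[F\sum_is(Z^i)]=n\,\mathbb E[(f-\ell)s]\le C\Delta^{-1/2}\|s\|_2$, and taking the supremum over $F$ proves the theorem.

Let $\omega^j$ be the path constantly equal to $j$. For $e=(j,k)$, let $\omega^{e,t}$ be the path whose only jump is $e$ at time $t$. Set
$$\phi_e(t)=f(\omega^{e,t})-f(\omega^j).$$

*Step 1: $f$ is nearly a sum over the jumps.* Suppose the last jump of $\omega$ is $e=(j,k)$ at time $t$, and let $\omega^-$ be $\omega$ with this jump deleted. Exchanging continuations just before $t$ shows that
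$$T(\omega)+T(\omega^j)=T(\omega^-)+T(\omega^{e,t}).$$
By (6) with $d=2$,
$$D(\omega):=f(\omega)-f(\omega^-)-\phi_e(t)=f_2(\omega^-,\omega^{e,t})-f_2(\omega,\omega^j).$$
Put $D=0$ on constant paths.

With respect to counting measure on the states and Lebesgue measure on the jump times, the density $q(\omega)$ of $Z$ is the product of the initial probability, the intensities at the jumps and a factor in $[\exp(-K|\mathcal E|),1]$. By (A),
$$q(\omega)\le Cq(\omega^-)q(\omega^{e,t}),\qquad q(\omega)\le Cq(\omega)q(\omega^j).$$
The maps sending $\omega$ to these two pairs are injective and preserve the reference measure. Hence $\|D\|_2^2\le C\|f_2\|_2^2\le Cn^{-2}$.

Let $Z^{[l]}$ be $Z$ frozen after its $l$th jump. Telescoping over the jumps gives
$$f(Z)-f(\omega^{Z_0})-\sum_e\int\phi_e\,dN_e=\sum_lD(Z^{[l]}).$$
The right side is an integral of a predictable process against $N$. By (1), its second moment is at most $C\,\mathbb E\sum_lD(Z^{[l]})^2$. Given the history up to the $l$th jump, $Z=Z^{[l]}$ with probability at least $\exp(-K|\mathcal E|)$. Therefore
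$$\Big\|f(Z)-f(\omega^{Z_0})-\sum_e\int\phi_e\,dN_e\Big\|_2^2\le C\|D\|_2^2\le Cn^{-2}. \tag{8}$$

*Step 2: $\phi$ is close to $\mathcal A$.* Fix transitions $e_1,\dots,e_d$ with $d\le d_0$. Apply (6) to the paths $\omega^{e_l,\sigma_l}$, and let $Q(\sigma)$ be the sum of the terms with $|A|\ge2$. Then
$$\sum_l\phi_{e_l}(\sigma_l)+Q(\sigma)\quad\text{depends on $\sigma$ only through}\quad\sum_lT(\omega^{e_l,\sigma_l}). \tag{9}$$
The density of one-jump paths is bounded below, and a term of order $r$ involves only $r$ of the times. So, with $I_{M+1}=\emptyset$,
$$\sum_m\Delta^{-d}\int_{(I_m\cup I_{m+1})^d}Q^2\,d\sigma\le C\sum_{r=2}^d\Delta^{-r}\|f_r\|_2^2\le\frac C{(n\Delta)^2}. \tag{10}$$

Now take every transition $e$ twice, at the times $t_{m-1}+\Delta U_e$ and $t_{m-1}+\Delta U_e'$. The only random entries in the table of these paths are the exposures in bin $m$, which equal a constant minus $\Delta\nabla^\top(U+U')$. Apply Lemma 2.4 with $\psi_e(x)=\phi_e(t_{m-1}+\Delta x)$. By (9), its right side is at most $C\Delta^{-d}\int_{I_m^d}Q^2$. Multiplying by $\Delta$, summing over $m$ and using (10), we obtain $\varphi\in\mathcal A$ with
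$$\|\phi-\varphi\|^2\le\frac C{n^2\Delta}. \tag{11}$$

By Lemma 2.3, $\ell=f(\omega^{Z_0})+\sum_e\int\varphi_e\,dN_e$ belongs to $\mathcal T$. Now (7) follows from (1), (8) and (11). ∎

*Proof of Theorem 2.2.* Put $\eta=\|s_h-\Pi s_h\|_2$. Theorem 2.5 gives
$$\Big(1-\frac C{n\Delta}\Big)\eta^2\le L_n(h)\le\eta^2. \tag{12}$$
Since $\operatorname{dist}(h,\mathcal A)\le\rho(h)$, Lemma 2.3 gives $\eta\le C\rho(h)$ and $|\eta^2-\operatorname{dist}(h,\mathcal A)^2|\le C\Delta\rho(h)^2$. This proves (3).

If $h\in C^1$, then $\rho(h)=O(\Delta)$, so the right side of (3) is $o(\Delta^2)$. Uniformly in $m$ and $t\in I_m$,
$$h(t)=h(\bar t_m)+\dot h(\bar t_m)(t-\bar t_m)+o(\Delta),\qquad c_e(t)=c_e(\bar t_m)(1+O(\Delta)).$$
Bin $m$ therefore contributes
$$\frac{\Delta^3}{12}\min_v\sum_ec_e(\bar t_m)\big(\dot h_e(\bar t_m)-(\nabla v)_e\big)^2+o(\Delta^3)$$
to $\operatorname{dist}(h,\mathcal A)^2$. Summation gives (4). ∎

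To interpret the result, draw a spanning tree of the transition graph with probability proportional to the product of the fluxes $c_e(t)$ over its edges. Let $\tau_e(t)$ be the probability that the tree contains $e$.

**Corollary 2.6 (Spanning trees).** *Assume (B), $\Delta\to0$ and $n\Delta\to\infty$. Let $h$ have only one nonzero component, $h_e$.*

1. *If $h\in C^1$, then*
$$\frac{L^{\rm OE}(h)}{\Delta^2}\to\frac1{12}\int_0^1c_e\dot h_e^2\,dt,\qquad\frac{L_n(h)}{\Delta^2}\to\frac1{12}\int_0^1(1-\tau_e)\,c_e\dot h_e^2\,dt.$$
2. *If $h\in C^2$ and $e$ lies on no cycle, then $L_n(h)=O(\Delta^4)$.*
3. *Let $h_e(t)=\psi(t/\Delta)$, where $\psi$ is bounded with period one and mean zero. Then the information $\|h\|^2-L^{\rm OE}(h)$ of the rates tends to zero, whereas*
$$\frac{\mathcal I_n(h)}n\to12\Big(\int_0^1x\psi(x)\,dx\Big)^2\int_0^1\tau_ec_e\,dt.$$

In part 3 the gain is of first order. Annual tables carry information of order $n$ about a seasonal effect, although every bin spans a full period. For $\psi(x)=\sin2\pi x$, the fraction of the information retained is $6/\pi^2$ times the flux-weighted average of $\tau_e$.

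## 3 Unrecorded censorings

Suppose that $(j,\dagger)\in\mathcal E$ for every $j\in\mathcal Z^\circ$. Poisson regression for the other transitions does not use the counts $O_{j\dagger}(m)$, so they may seem dispensable. Let $\mathbf T_n^-$ be the table without them, and define $\mathcal I_n^-$ and $L_n^-$ accordingly.

**Theorem 3.1 (Loss without censoring counts).** *Assume (B), $\Delta\to0$ and $n\Delta\to\infty$. If $h\in C^1$ and $h_{j\dagger}=0$ for all $j$, then $\Delta^{-2}L_n^-(h)$ converges to Sheppard's correction (2).*

*Proof.* Let $a$ be the projection of $h$ onto $\mathcal S$. Then $a_{j\dagger}=0$, so $\sum_i\ell_a(Z^i)$ is a function of $\mathbf T_n^-$. Hence $L_n^-(h)\le\|s_h-\ell_a\|_2^2$, and Lemma 2.1 gives the upper bound.

For the lower bound, fix a $C^1$ function $u:(0,1)\to\mathbb R^{\mathcal E}$ with compact support, and put
$$z_e(t)=\frac{u_e(t_m)(t-\bar t_m)}{\Delta\,c_e(t)},\qquad t\in I_m.$$
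Then $z\perp\mathcal S$, and
$$\|z\|^2\to\frac1{12}\int\sum_e\frac{u_e^2}{c_e}\,dt,\qquad\frac{\langle h,z\rangle}\Delta\to\frac1{12}\int u\cdot\dot h\,dt.$$
We claim that
$$\mathcal I_n^-(z)\le C(n\Delta^2+\Delta^{-1})=o(n). \tag{13}$$

Granting this, let $W=\sum_i(s_h-\ell_a)(Z^i)$. By Lemma 2.1, $\|W\|_2\le C\sqrt n\Delta$ and $\mathbb E[WS_z]/n=\langle h,z\rangle+O(\Delta^2)$. Moreover,
$$\mathbb E[WS_z]=\mathbb E\big[(W-\mathbb E[W\mid\mathbf T_n^-])S_z\big]+\mathbb E\big[W\,\mathbb E[S_z\mid\mathbf T_n^-]\big]\le nL_n^-(h)^{1/2}\|z\|+o(n\Delta).$$
Consequently
$$\liminf\frac{L_n^-(h)}{\Delta^2}\ge\frac1{12}\,\frac{(\int u\cdot\dot h)^2}{\int\sum_eu_e^2/c_e}.$$
Letting $u_e\to c_e\dot h_e$ in $L^2$ gives (2).

It remains to prove (13). Let $F$ be a bounded function of $\mathbf T_n^-$ with mean zero and variance one, and take $f,\phi,\varphi,\ell$ from the proof of Theorem 2.5. Statement (9) now holds with the reduced table. For $1\le m<M$, define vectors indexed by $j\in\mathcal Z^\circ$:
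$$y_{m,j}=\varphi_{j\dagger}(t_m-),\qquad\zeta_{m,j}=\varphi_{j\dagger}(t_m)-\varphi_{j\dagger}(t_m-).$$

We first bound the jumps $\zeta_m$. Let $X_1,X_2,Y_1,Y_2$ be independent and uniform on $(0,\Delta/2)$. Consider three individuals who stay in $j$ until they are censored, at either of the triples of times
$$\sigma=(t_m-X_1,\ t_m-X_2,\ t_m+Y_1+Y_2),\qquad\sigma'=(t_m-X_1-X_2,\ t_m+Y_1,\ t_m+Y_2).$$
Both triples give exposure $3\Delta-X_1-X_2$ in bin $m$ and $Y_1+Y_2$ in bin $m+1$, so their reduced tables coincide. Since $\varphi$ is affine on both bins,
$$\zeta_{m,j}=\sum_l\varphi_{j\dagger}(\sigma_l')-\sum_l\varphi_{j\dagger}(\sigma_l).$$
By (9), the same difference with $\phi$ in place of $\varphi$ equals $Q(\sigma)-Q(\sigma')$. Within each triple the times are independent, with densities at most $2/\Delta$. Taking second moments and using (10) and (11) yields
$$\sum_m|\zeta_m|^2\le\frac C{(n\Delta)^2}+\frac C\Delta\|\phi-\varphi\|^2\le\frac C{(n\Delta)^2}.$$

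Let $\nabla v(m)$ be the slope of $\varphi$ on $I_m$. The slope of $\varphi_{j\dagger}$ is $-v_j(m)$, so $\Delta v(m)=y_{m-1}+\zeta_{m-1}-y_m$ for $1<m<M$. As $u$ has compact support, for small $\Delta$ we get
$$\langle\varphi,z\rangle=\frac{\Delta^2}{12}\sum_mu(t_m)\cdot\nabla v(m)=\frac\Delta{12}\sum_m\nabla^\top u(t_m)\cdot(y_{m-1}-y_m+\zeta_{m-1}).$$
Sum by parts in $y$, use $\Delta|y_m|\le C\int_{I_m}|\varphi|$, and apply Cauchy–Schwarz to the terms in $\zeta$. This gives
$$|\langle\varphi,z\rangle|\le C\Delta\|\varphi\|+\frac C{n\sqrt\Delta}.$$

Finally, let $g-Jg=\varphi$. By Lemma 2.3, $\ell-s_g$ is a function of $Z_0$. Hence $\|\varphi\|\le C\|g\|\le C\|\ell\|_2\le Cn^{-1/2}$, where the last step uses (7), and
$$\mathbb E[\ell s_z]=\langle\varphi,z\rangle+\langle Jg,z\rangle.$$
The derivative of $Jg$ is bounded by $C|g|$, so $|\langle Jg,z\rangle|\le\operatorname{dist}(Jg,\mathcal S)\|z\|\le C\Delta\|g\|$. Using (7) again,
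$$|\mathbb E[FS_z]|=n|\mathbb E[fs_z]|\le C(\sqrt n\Delta+\Delta^{-1/2}),$$
which proves (13). ∎

## 4 Estimation of reserves

We return to the complete table and ask how coarse it may be. For a nonzero $w\in C^2([0,1];\mathbb R^{\mathcal E})$, consider
$$\theta(\mu)=\mathbb E\sum_e\int_0^1w_e\,dN_e=\int_0^1w\cdot c\,dt.$$
Define the *order* $\nu$ of $w$ as follows.

* $\nu=1$ if $\dot w(t)\notin\Gamma$ for some $t$.
* $\nu=2$ if $\dot w$ takes values in $\Gamma$ and is not constant.
* $\nu=\infty$ if $\dot w$ is a constant element of $\Gamma$. We then read $\Delta^\infty$ as zero.

Fix $\pi$ and $K>1$. Let $\mathcal C^\alpha$ be the class of intensities that satisfy (A) and have Hölder $C^\alpha$ norm at most $K$. For integer $\alpha$, this norm controls the Lipschitz constant of the derivative of order $\alpha-1$.

**Theorem 4.1 (Minimax rate).** *Let $\alpha\ge1/2$. For all $n$ and $\Delta$,*
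$$\inf_{\hat\theta}\sup_{\mu\in\mathcal C^\alpha}\mathbb E\big|\hat\theta(\mathbf T_n)-\theta(\mu)\big|\ \asymp\ n^{-1/2}+\Delta^{\alpha+\nu},$$
*with constants independent of $n$ and $\Delta$. An affine function of the table attains this rate.*

For example, take a constant interest rate $\iota>0$, annuity rates $b\in\mathbb R^{\mathcal Z^\circ}$ and lump sums $\beta\in\mathbb R^{\mathcal E}$. Up to a known term, the expected present value is $\theta$ with
$$w(t)=\exp(-\iota t)\,\beta+\nabla b\int_t^1\exp(-\iota s)\,ds.$$
Here $\nu=1$ exactly when the lump sums have a nonzero signed sum around some cycle. In the illness–death model, a lump sum on disability has $\nu=1$, while a disability annuity has $\nu=2$. The number of bins that is necessary and sufficient for root-$n$ estimation is of order $n^{1/(2\alpha+2)}$ for the former and $n^{1/(2\alpha+4)}$ for the latter.

*Proof of Theorem 4.1. Upper bound.* There is $\varphi^0\in\mathcal A$ with $\|w-\varphi^0\|_\infty\le C\Delta^\nu$. In the three cases, take midpoint values, tangent lines and $w$ itself.

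Let $q=\lceil\alpha\rceil$, and suppose first that $M\ge q$. Group the bins into blocks of between $q$ and $2q-1$ consecutive bins. A polynomial of degree less than $q$ whose integral vanishes on $q$ bins has $q$ zeros and is therefore zero. Step functions on a block can thus reproduce any prescribed moments of orders $0,\dots,q-1$. After rescaling there are only finitely many kinds of block. Hence there is $a\in\mathcal S$ with $\|a\|_\infty\le C\Delta^\nu$ such that these moments of $w-\varphi^0-a$ vanish on every block. If $M<q$, take $a=0$.

Put $\varphi=\varphi^0+a$ and
$$\hat\theta=\frac1n\sum_i\sum_e\int\varphi_e\,dN_e^i.$$
By Lemma 2.3 this is an affine function of the table, and by (1) its variance is at most $C/n$. The forward equation bounds $c$ in $C^\alpha$, so on each block $c$ is within $C\Delta^\alpha$ of a polynomial of degree less than $q$. The bias $\int(\varphi-w)\cdot c$ is therefore $O(\Delta^{\alpha+\nu})$. For $M<q$ the same bound holds because $\Delta>1/q$.

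*Lower bound.* Let $p^0,c^0$ correspond to $\mu_e\equiv1$. For a smooth $\delta$ and $\lambda\in[0,1]$, put
$$c^\lambda=c^0+\lambda\delta,\qquad p^\lambda(t)=p^0(t)+\lambda\int_0^t\nabla^\top\delta\,ds,\qquad\mu_{jk}^\lambda=c_{jk}^\lambda/p_j^\lambda.$$
If $\|\delta\|_{C^\alpha}$ is small enough, then $\mu^\lambda\in\mathcal C^\alpha$. By uniqueness in the forward equation its flux is $c^\lambda$, so $\theta(\mu^1)-\theta(\mu^0)=\int w\cdot\delta$.

The score at $\lambda$ is $s_h$, where $h=\partial_\lambda\log\mu^\lambda$ satisfies $\|h\|\le C\|\delta\|_\infty$. For a function $F$ of the table with $0\le F\le1$,
$$|\partial_\lambda\mathbb E_\lambda F|=|\mathbb E_\lambda[FS_h]|\le\tfrac12\mathcal I_n(h)^{1/2}.$$
If $\mathcal I_n(h)\le1$ for all $\lambda$, the laws of the table at $\lambda=0$ and $\lambda=1$ are thus within $1/2$ in total variation. Le Cam's two-point inequality then bounds the minimax risk below by $|\int w\cdot\delta|/4$.

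First take $\delta=\varepsilon n^{-1/2}\delta_0$, with $\int w\cdot\delta_0\ne0$ and a small constant $\varepsilon$. Then $\mathcal I_n(h)\le n\|h\|^2\le C\varepsilon^2$, which gives the term $n^{-1/2}$.

Next let $\nu\in\{1,2\}$. Choose an interval $I_*$ and a vector $\xi$ with $\xi\cdot w^{(\nu)}\ge1$ on $I_*$. For $\nu=1$, choose $\xi$ orthogonal to $\Gamma$ in the Euclidean sense. Refining the grid by a fixed factor cannot increase the minimax risk, so we may assume that the bins contained in $I_*$ cover half of it. Let $\chi$ be a smooth probability density with compact support in $(0,1)$, and set
$$\delta(t)=\varepsilon\Delta^\alpha\,\xi\sum_{m:\,I_m\subset I_*}\chi^{(\nu)}\Big(\frac{t-t_{m-1}}\Delta\Big).$$
Then $\|\delta\|_{C^\alpha}\le C\varepsilon$. Integrating by parts $\nu$ times on each bin gives
$$\Big|\int w\cdot\delta\,dt\Big|\ge\tfrac12\varepsilon|I_*|\,\Delta^{\alpha+\nu},\qquad\int\varphi\cdot\delta\,dt=0\quad\text{for all }\varphi\in\mathcal A.$$
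By Lemma 2.3, the mean of each element of $\mathcal T$ is constant in $\lambda$. Differentiating shows that $\Pi s_h=0$ at every $\lambda$. Theorem 2.5, which needs only (A), now gives
$$\mathcal I_n(h)\le C\varepsilon^2\Delta^{2\alpha-1}\le1$$
for small $\varepsilon$, whatever the value of $n$. This yields the term $\Delta^{\alpha+\nu}$. ∎

## 5 Numerical illustration

Consider the illness–death model simulated in [1, Section 4.1], tabulated on $[10,30]$. After rescaling time, (A) and (B) hold on this window. At $t=20$ we have $(\mu_{12},\mu_{13},\mu_{23})\approx(0.1015,\,0.0113,\,0.0728)$, the censoring hazard is $0.05$, and
$$\frac{p_2}{p_1}=\int_0^{20}\mu_{12}(s)\exp\{0.04(20-s)\}\,ds\approx3.514.$$
Corollary 2.6 and Theorem 3.1 give the following recovered fractions of Sheppard's correction at $t=20$.

| Observation scheme | $1\to2$ | $1\to3$ | $2\to3$ |
|---|---|---|---|
| No censoring | 0.90 | 0.13 | 0.96 |
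| Censorings counted | 0.65 | 0.08 | 0.54 |
| Censorings not counted | 0 | 0 | 0 |

## 6 Discussion and further work

Once the intensities vary within the bins, the table contains more than smooth functions of its rates can extract, and the surplus is governed by the cycles of the transition graph. Those who compile tables under continuous censoring should include the censoring counts, since the surplus is otherwise lost to leading order.

By polarisation, Theorem 2.2 gives the information matrix of any smooth finite-dimensional model, including parameters of the censoring hazard. Nuisance parameters that vary freely within the bins can reduce the gain. Theorem 4.1 concerns the tabulated process, so it treats censoring as a lapse. A known censoring law can be absorbed into $w$, but an unknown one makes the reserve a nonlinear functional, which we have not treated. The range $\alpha<1/2$ and initial distributions violating (A) also remain open. So does the semi-Markov table of [1], where exchanging the continuations of two paths changes their durations and Step 1 needs a replacement.

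## Appendix A: Additional proofs

*Proof of Lemma 2.1.* We have
$$\ell_a-s_a=\sum_{m,e}a_e(\bar t_m)\int_{I_m}(\mu_e-\bar\mu_{e,m})1_{(Z_t=j)}\,dt.$$
Since $|\mu_e-\bar\mu_{e,m}|\le K\Delta$ on $I_m$, each integral is $O(\Delta^2)$. It is $O(\Delta^3)$ if $Z$ does not jump in $I_m$, because
$$\int_{I_m}(\mu_e-\bar\mu_{e,m})\,dt=\int_{I_m}(\mu_e-\bar\mu_{e,m})\Big(1-\frac{p_j(t)}{p_j(t_m)}\Big)dt.$$
Thus $|\ell_a-s_a|\le C\Delta^2(\int|a|\,dt+\sum_e\int|a|\,dN_e)$, and (1) gives the first bound.

For small $\Delta$, the minimiser of $\|s_h-\ell_a\|_2$ satisfies $\|a\|\le2\|\ell_a\|_2\le2\|h\|$. Comparing it with the projection of $h$ onto $\mathcal S$ gives the second bound, which is trivial for the remaining $\Delta$. The limit follows from the Taylor expansion used for (4), with $v=0$. ∎

*Proof of Lemma 2.3.* Part 1 follows from (5) and the identity $v_{Z_t}=v_{Z_0}+\sum_e(\nabla v)_eN_e(t)$.

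For part 2, $J$ is a Volterra operator with bounded kernel, so $\mathrm{Id}-J$ is invertible. Since $V^g(1)=0$, following $V^g_{Z_t}(t)$ along the path gives
$$\int_0^1\sum_k\mu_{Z_tk}\,g_{Z_tk}\,dt=V^g_{Z_0}(0)+\sum_e\int(Jg)_e\,dN_e.$$
Subtracting this from $\sum_e\int g_e\,dN_e$ proves the claim.

For part 3, scores are orthogonal to functions of $Z_0$. Parts 1 and 2 therefore give
$$\|s_h-\Pi s_h\|_2=\operatorname{dist}(h,\mathcal H),\qquad\mathcal H=\{g:g-Jg\in\mathcal A\}.$$
We may assume that $\Delta$ is small, since both distances to be compared are at most $\|h\|\le\rho(h)/\Delta$.

The derivative of $Jg$ is $B(t)g(t)$, where $B(t):\mathbb R^{\mathcal E}\to\Gamma$ is Lipschitz in $t$. Let $\bar g$ be the projection of $g$ onto $\mathcal S$. On $I_m$, compare $Jg$ with the affine function that has the same value at $t_{m-1}$ and slope $B(t_m)\bar g\in\Gamma$. Their derivatives differ by at most $C(|g-\bar g|+\Delta|g|)$, so
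$$\operatorname{dist}(Jg,\mathcal A)\le C\Delta\rho(g). \tag{14}$$

Let $P$ be the projection onto $\mathcal A$. The seminorm $\rho$ is at most $2\|\cdot\|$, so (14) makes $(\mathrm{Id}-P)J$ a contraction. Hence the equation $g=Ph+(\mathrm{Id}-P)Jg$ has a solution, and this solution lies in $\mathcal H$. As $\mathcal S\subset\mathcal A$, we have $\rho(Ph)\le\rho(h)$, and (14) gives
$$\|g-Ph\|\le C\Delta\big(\rho(h)+2\|g-Ph\|\big).$$
It follows that $\operatorname{dist}(h,\mathcal H)\le\operatorname{dist}(h,\mathcal A)+C\Delta\rho(h)$.

Conversely, let $g$ be the projection of $h$ onto $\mathcal H$. By the bound just proved, $\rho(g)\le\rho(h)+\|h-g\|\le C\rho(h)$. Since $g-Jg\in\mathcal A$, (14) gives
$$\operatorname{dist}(h,\mathcal A)\le\|h-g\|+\operatorname{dist}(Jg,\mathcal A)\le\operatorname{dist}(h,\mathcal H)+C\Delta\rho(h).\qquad∎$$

*Proof of Lemma 2.4.* We obtain a spectral gap from compactness, as suggested in [8]. Let $X,X'$ be independent and uniform on $[0,1]$. For centred $\psi$, integration against the triangular density of $X+X'$ gives
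$$\mathcal Q(\psi):=\mathbb E\operatorname{Var}\big(\psi(X)+\psi(X')\mid X+X'\big)=2\int\psi^2-4\iint\psi(x)\psi(y)\kappa(x,y)\,dx\,dy,$$
where $\kappa(x,y)=-\log\max(x,y)-\log(1-\min(x,y))$. This kernel is square-integrable. The nonnegative form $\mathcal Q$ is thus twice the identity minus a compact operator, and so it is coercive on the orthogonal complement of its null space.

If $\mathcal Q(\psi)=0$, then $\psi(x)+\psi(y)$ is almost everywhere a function of $x+y$. Applying $\partial_x-\partial_y$ in the sense of distributions shows that $\psi$ is affine. Hence we can write $\psi_e(x)=a_e+b_ex+r_e(x)$ with $\int r_e^2\le C\mathcal Q(\psi_e)$.

Let $\gamma^2$ be the expected conditional variance in the lemma. Conditioning on the whole vector $U+U'$ can only decrease it, so $\sum_e\mathcal Q(\psi_e)\le\gamma^2$. Therefore $\sum_e\int r_e^2\le C\gamma^2$, and the triangle inequality gives
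$$\mathbb E\operatorname{Var}\big(b\cdot(U+U')\mid\nabla^\top(U+U')\big)\le C\gamma^2.$$
The left side is a quadratic form in $b\in\mathbb R^{\mathcal E}$. Since $U+U'$ has a positive density on an open cube, this form vanishes exactly when $b\perp\ker\nabla^\top$, that is, when $b\in\Gamma$. Thus $b$ is within $C\gamma$ of $\Gamma$, which proves the lemma. ∎

*Proof of Corollary 2.6.* Regard the $c_e(t)$ as conductances, and let $R_e$ be the effective resistance between the endpoints of $e$. Dirichlet's principle and Kirchhoff's formula [11, Chapters 2 and 4] state that
$$R_e^{-1}=\min\Big\{\sum_{e'}c_{e'}(\nabla v)_{e'}^2:(\nabla v)_e=1\Big\},\qquad\tau_e=c_eR_e.$$
Minimising first over $v$ with $(\nabla v)_e=x$, we get
$$\min_v\sum_{e'}c_{e'}\big(1_{(e'=e)}-(\nabla v)_{e'}\big)^2=\min_x\big(c_e-2c_ex+x^2/R_e\big)=c_e(1-\tau_e). \tag{15}$$
Part 1 now follows from (2) and (4).

If $e$ lies on no cycle, its indicator is a gradient. Then $\operatorname{dist}(h,\mathcal A)=O(\Delta^2)$ for $h\in C^2$, and part 2 follows from (12) and Lemma 2.3.

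For part 3, (3) gives $\mathcal I_n(h)/n=\|h\|^2-\operatorname{dist}(h,\mathcal A)^2+o(1)$. Replacing $c$ by $c(\bar t_m)$ on each bin changes squared norms by a factor $1+O(\Delta)$. For these frozen weights $h\perp\mathcal S$, so Lemma 2.1 gives the assertion about the rates. The projection of $\psi$ onto the affine functions has squared norm $12(\int x\psi)^2$. By (15), the projection of the indicator of $e$ onto $\Gamma$ has squared norm $c_e\tau_e$. On bin $m$, the projection of $h$ onto $\mathcal A$ is the product of these two projections, and its squared norm is $12(\int x\psi)^2\,\Delta\,c_e(\bar t_m)\tau_e(\bar t_m)$. Summing over $m$ completes the proof. ∎
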